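# ON THE PARALLEL PROXIMAL POINT METHOD WITH NONCONVEX BREGMAN DISTANCES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel proximal point method of Butnariu and Iusem averages Bregman proximal steps taken with different penalty parameters. Its convergence theorem requires the Bregman distance to be convex in the second argument. We replace this requirement by two weaker ones. For solvable convex problems in separable, uniformly convex, $q$-uniformly smooth spaces, with $f=\|\cdot\|^p/p$, the objective values converge to the minimum whenever $q\ge 2p/(p+1)$. This includes $L^p$ for every $1<p<\infty$. For each smaller $q>1$, convergence can fail in dimension three. When $2p/(p+1)<q<2$ and $q\le p$, the worst-case exponent of the rate is exactly $p+1-2p/q$. In $L^p$ with $p\ge2$ and penalty parameters bounded away from zero, the iterates are bounded and the error is $o(1/k)$; in $\ell^p$ they then converge weakly. Without the lower bound on the parameters, they can be unbounded in every $\ell^p$ with $p\ne2$.

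**Keywords:** Convex optimization, Parallel proximal point method, Bregman distance, Uniformly smooth Banach space, Rate of convergence.

## 1. INTRODUCTION

The proximal point method [14] minimizes a convex function on a Hilbert space by repeatedly minimizing its sum with a quadratic penalty. In a Banach space $B$, the penalty is usually replaced by the Bregman distance of a differentiable convex function $f$,

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle .$$

For the problem

$$\text{minimize } g(x) \text{ subject to } x\in C, \tag{1.1}$$

this leads to the operators

$$T_\omega(x)=\operatorname{argmin}\{g(y)+\omega D_f(y,x);\ y\in C\},\qquad \omega>0.$$

The *sequential* method $x^{k+1}=T_{\omega_k}(x^k)$ was studied in $\mathbb R^n$ in [10] and [11], and in Banach spaces in [1], [7] and [9], among others. If (1.1) is solvable and $\omega_k\le b$, its error in the objective is $O(1/k)$, as shown in [11] for $\mathbb R^n$.

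Butnariu and Iusem [7] introduced the *parallel proximal point method*

$$x^0\in C,\qquad x^{k+1}=\int_0^b T_\omega(x^k)\,d\lambda_k(\omega), \tag{1.2}$$

where the $\lambda_k$ are probability measures on $(0,b]$. The averaging preserves feasibility and the decrease of $g$. Their main result [7, Theorem 1(II)] says that $g(x^k)$ tends to the optimal value and $\{x^k\}$ is bounded, provided that $D_f(z,\cdot)$ is convex for every optimal solution $z$.

This proviso is severe. Take $f=\|\cdot\|^p/p$ with $p\ne2$, which is the choice recommended in [7] for $L^p$ and $\ell^p$. Then

$$\frac{d^2}{dt^2}D_f(z,tz)=(p-1)\|z\|^p|t|^{p-3}\big[(p-1)|t|-(p-2)\operatorname{sgn}t\big].$$

For $z\neq0$ this is negative when $t$ is small and has the sign of $p-2$. For unconstrained problems, the theorem therefore applies only if the origin is the sole solution.

Later convergence theories, such as [5], [6] and [13], rest on $D_f(z,x^k)$ being nonincreasing, possibly up to summable errors. One can retain this property by averaging the gradients $f'(y)$ in place of the points $y$, as in [18], but that is a different algorithm. Wang and Bauschke [16] showed that, in $\mathbb R^n$, a convex combination of Bregman proximal mappings with a common parameter is again such a mapping. However, the resulting function need not be convex, even when the original ones are. We know of no convergence theorem for (1.2) with general measures that dispenses with the convexity of $D_f(z,\cdot)$.

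We give two such theorems. Theorem 1 concerns the values $g(x^k)$ and allows arbitrary measures $\lambda_k$. Theorem 2 concerns the iterates and contains [7, Theorem 1(II)] as a special case. Theorem 3 shows that some hypothesis is needed, even for powers of smooth, strictly convex norms on $\mathbb R^3$. For powers of norms, it shows that the smoothness threshold and the rate exponent obtained from Theorem 1 are exact.

Our proof of Theorem 1 replaces $D_f(z,\cdot)$ by a convex function whose growth along the iterations is paid for by the decrease of $g$. It uses Young's inequality in the way familiar from Hölder smooth optimization [12]. The counterexamples in Theorem 3 are obtained by prescribing tangent planes to a unit ball. General results of that kind are due to Azagra and Mudarra [2]; we prove the special version that we need.

## 2. A CONVERGENCE ANALYSIS OF THE PARALLEL METHOD

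We keep the framework of [7].

(A) The real Banach space $B$ is reflexive and separable.

(B) The set $C\subseteq B$ is closed and convex, $g:C\to\mathbb R$ is convex and lower semicontinuous, and the set $Z$ of optimal solutions of (1.1) is nonempty.

(C) The function $f:B\to(-\infty,+\infty]$ is convex and has a closed domain whose interior contains $C$. On this interior, $f$ is Fréchet differentiable and totally convex. The sets $\{y\in C;\ D_f(z,y)\le\alpha\}$ are bounded for all $z\in C$ and $\alpha\geq0$.

Total convexity means that $\inf\{D_f(y,x);\ \|y-x\|=t\}>0$ for each $x$ and each $t>0$. By [7, Lemmas 1 and 3], the operators $T_\omega$ are well defined, the Bochner integrals in (1.2) exist, and $x^k\in C$. We write

$$\delta(x)=g(x)-\min_C g,\qquad \delta_k=\delta(x^k),$$

and denote by $p^*$ the exponent conjugate to $p$.

Our first condition compares the increments of $D_f(z,\cdot)$ with those of a convex function. We say that $f$ satisfies $H(\theta,\kappa)$ at $z$ if there are a convex lower semicontinuous function $W:C\to[1,+\infty)$ and a constant $c\ge0$ such that

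$$W(y)-W(x)\le D_f(z,y)-D_f(z,x)+c\,W(x)^\kappa D_f(y,x)^\theta \tag{2.1}$$

for all $x,y\in C$ with

$$D_f(z,y)+D_f(y,x)\le D_f(z,x). \tag{2.2}$$

If $D_f(z,\cdot)$ is convex, one can take $W=1+D_f(z,\cdot)$ and $c=0$.

**Theorem 1.** *Suppose that $f$ satisfies $H(\theta,\kappa)$ at one point of $Z$, where $0<\theta\le1/2$ and $0\le\kappa\le\theta$. Then, for every $x^0\in C$ and all measures $\lambda_k$:*

(I) *The sequence $\{g(x^k)\}$ converges nonincreasingly to $\min_C g$, and every weak accumulation point of $\{x^k\}$ belongs to $Z$.*

(II) *If $\kappa<\theta<1/2$, then $\delta_k=O\big(k^{-(\theta-\kappa)/(1-\theta-\kappa)}\big)$. If $\kappa<\theta=1/2$, then $\delta_k=O\big(k^{-1}(\log k)^{1/(1-2\kappa)}\big)$.*

Recall that $B$ is *$q$-uniformly smooth*, for $1<q\le2$, if there is a constant $K$ such that

$$\|y+h\|+\|y-h\|\le2+K\|h\|^q\quad\text{whenever }\|y\|=1.$$

This property is preserved when $q$ is decreased, so we may always assume $q\le p$ below. The space $L^p$ has it with $q=\min\{p,2\}$. In a uniformly convex and uniformly smooth space, $f=\|\cdot\|^p/p$ satisfies (C) for every $p>1$; for the total convexity, see [8]. Put

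$$\rho=p+1-\frac{2p}{q}.$$

**Corollary 1.** *Let $B$ be uniformly convex and $q$-uniformly smooth, let $f=\|\cdot\|^p/p$ with $p>1$, and suppose that*

$$\frac{2p}{p+1}\le q\le\min\{p,2\}.$$

*Then the conclusions of Theorem 1(I) hold. If $2p/(p+1)<q<2$, then $\delta_k=O(k^{-\rho})$. If $q=2$, then $\delta_k=O(k^{-1}(\log k)^{p/2})$.*

In particular, the values converge in $L^p$ with $f=\|\cdot\|^p/p$ for every $1<p<\infty$.

To control the iterates, we use an approximate form of Jensen's inequality. We say that $f$ satisfies $J(\theta)$ at $z$, with constant $c\ge0$, if

$$D_f(z,\bar y)\le\int D_f(z,y)\,d\mu(y)+c\Big(\int f\,d\mu-f(\bar y)\Big)^\theta \tag{2.3}$$

for every Borel probability measure $\mu$ on $C$ which has bounded support and for which $f$ is integrable. Here $\bar y$ is the barycenter of $\mu$. Convexity of $D_f(z,\cdot)$ is the case $c=0$.

**Theorem 2.** *Suppose that, at each $z\in Z$, the function $f$ satisfies $J(\theta)$ for some $\theta\in(1/2,1)$. Suppose also that either all the constants $c$ vanish, or there is $a>0$ such that $\lambda_k([a,b])=1$ for all $k$. Then:*

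(I) *The series $\sum_k\delta_k$ and $\sum_kD_f(x^{k+1},x^k)$ converge, and $\delta_k=o(1/k)$. The sequence $\{D_f(z,x^k)\}$ converges for each $z\in Z$. The sequence $\{x^k\}$ is bounded, and its weak accumulation points belong to $Z$.*

(II) *If $f'$ is sequentially weakly-to-weak\* continuous on $C$, then $\{x^k\}$ converges weakly to a point of $Z$.*

**Corollary 2.** *Let $B$ be a separable closed subspace of $L^p$, where $2\le p<\infty$, and let $f=\|\cdot\|^p/p$. If $\lambda_k([a,b])=1$ for some $a>0$ and all $k$, then the conclusions of Theorem 2(I) hold. If, moreover, $B=\ell^p$, then $\{x^k\}$ converges weakly to an optimal solution.*

The corollaries are proved in Section 4. There we also show that the lower bound $a$ cannot be omitted when $p\ne2$. The next result shows that the threshold and the exponent $\rho$ in Corollary 1 cannot be improved, even for a fixed average of two proximal steps.

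**Theorem 3.** *Let $1<q<2$ and $p\ge q$, and let every $\lambda_k$ be the uniform distribution on $\{1/2,1\}$. In each of the following cases there are a strictly convex, $q$-uniformly smooth norm on $\mathbb R^3$, a problem (1.1) satisfying (B) with continuous $g$, and a point $x^0$, such that the method (1.2) with $f=\|\cdot\|^p/p$ satisfies $\|x^k\|\to\infty$ and has the stated property.*

(I) *If $q<2p/(p+1)$, then $\delta_k\ge1$ for all $k$.*

(II) *If $q\ge2p/(p+1)$ and $r\in(\rho,1)$ is given, then $\liminf_k k^r\delta_k>0$.*

## 3. PROOFS OF THEOREMS 1, 2 AND 3

The letters $K,K_1,\dots$ denote positive constants, whose values may change from line to line. They do not depend on the iteration index or on the variable points. We use the three point identity [11]

$$D_f(w,x)=D_f(w,y)+D_f(y,x)+\langle f'(y)-f'(x),w-y\rangle. \tag{3.1}$$

Our first lemma is standard (cf. [7, Lemma 2]).

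**Lemma 1.** *If $x\in C$, $z\in Z$ and $y=T_\omega(x)$, then*

$$D_f(z,y)+D_f(y,x)+\delta(y)/\omega\le D_f(z,x), \tag{3.2}$$

$$\omega D_f(y,x)\le\delta(x)-\delta(y). \tag{3.3}$$

**Proof.** Compare the values of $g+\omega D_f(\cdot,x)$ at $y$ and at $y+t(z-y)$. Using the convexity of $g$ and letting $t\downarrow0$, we get $\delta(y)\le\omega\langle f'(y)-f'(x),z-y\rangle$. By (3.1), this is (3.2). Comparing the values at $y$ and at $x$ gives (3.3). □

By (3.3) and Jensen's inequality, $\{\delta_k\}$ is nonincreasing. If some $\delta_k$ vanishes, the iterates are constant from then on. In proving Theorems 1 and 2 we may thus assume that all $\delta_k$ are positive.

The next estimate is the main step towards Theorem 1. Its constant is independent of $\omega$, which is why the measures $\lambda_k$ can be arbitrary.

**Lemma 2.** *Under the hypothesis of Theorem 1, put $U=W+\delta/b$, $\sigma=\kappa/\theta\in[0,1]$ and $\nu=1/\theta-2\ge0$. If $\delta(x)>0$, $0<\omega\le b$ and $y=T_\omega(x)$, then*

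$$U(y)+\frac{\delta(x)}{2b}\le U(x)+K\,U(x)^\sigma\,\frac{\delta(x)-\delta(y)}{\delta(x)^{1+\nu}}. \tag{3.4}$$

**Proof.** Write

$$d=D_f(y,x),\qquad e=\delta(x)-\delta(y),\qquad v=d+\frac{\delta(y)}{\omega}+\frac eb .$$

Then $v\ge\delta(x)/b$. Since $d\le e/\omega$ by (3.3), we also have

$$d\,\delta(x)=de+d\,\delta(y)\le e\big(d+\delta(y)/\omega\big)\le ev. \tag{3.5}$$

By (3.2), the pair $x,y$ satisfies (2.2). Combining (2.1) with (3.2) gives

$$U(y)-U(x)\le-v+cW(x)^\kappa d^\theta.$$

By Young's inequality,

$$cW(x)^\kappa d^\theta=c\big(W(x)^\sigma d\,v^{-1-\nu}\big)^\theta v^{1-\theta}\le \frac v2+K_1W(x)^\sigma d\,v^{-1-\nu}.$$

By (3.5) and the lower bound on $v$,

$$d\,v^{-1-\nu}\le \frac{e}{\delta(x)}\,v^{-\nu}\le b^\nu e\,\delta(x)^{-1-\nu}.$$

Since $W\le U$ and $v/2\ge\delta(x)/(2b)$, the inequality (3.4) follows. □

**Proof of Theorem 1.** Put $x=x^k$ in (3.4) and integrate with respect to $\lambda_k$. Both $U$ and $\delta$ are nonnegative, convex and lower semicontinuous, so Jensen's inequality yields

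$$U(x^{k+1})+\frac{\delta_k}{2b}\le U(x^k)+K\,U(x^k)^\sigma\,\frac{\delta_k-\delta_{k+1}}{\delta_k^{1+\nu}}.$$

Hence the numbers $E_k=U(x^k)+(2b)^{-1}\sum_{i<k}\delta_i\ge1$ satisfy

$$E_{k+1}\le E_k+KE_k^\sigma\int_{\delta_{k+1}}^{\delta_k}t^{-1-\nu}\,dt.$$

The function $G(s)=\int_1^s u^{-\sigma}du$ is increasing and concave. Applying it to the last inequality and summing, we obtain

$$G(E_k)\le G(E_0)+K\int_{\delta_k}^{\delta_0}t^{-1-\nu}\,dt. \tag{3.6}$$

Also, $E_k\ge k\delta_k/(2b)$.

If $\lim_k\delta_k$ were positive, the right side of (3.6) would be bounded. The left side would tend to infinity, because $\sigma\le1$. Thus $\delta_k\to0$. Since $C$ is weakly closed and $g$ is weakly lower semicontinuous, (I) follows.

Now let $\sigma<1$. Then (3.6) gives

$$(k\delta_k)^{1-\sigma}\le K\Big(1+\int_{\delta_k}^{\delta_0}t^{-1-\nu}\,dt\Big).$$

If $\nu>0$, the right side is at most $K_1\delta_k^{-\nu}$. This gives the first rate in (II), because

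$$\frac{1-\sigma}{1-\sigma+\nu}=\frac{\theta-\kappa}{1-\theta-\kappa}.$$

If $\nu=0$, then either $\delta_k\le\delta_0/k$ or the integral is at most $\log k$. This gives the second rate. □

**Proof of Theorem 2.** Fix $z\in Z$ and put $V_k=D_f(z,x^k)$. Let $\mu_k$ be the image of $\lambda_k$ under $\omega\mapsto T_\omega(x^k)$. Its barycenter is $x^{k+1}$. By (3.2) and (C), its support is bounded and $f$ is $\mu_k$-integrable.

Put $\Delta_k=\int f\,d\mu_k-f(x^{k+1})\ge0$. The definition of $D_f$ gives the known identity (cf. [4])

$$\int D_f(y,x^k)\,d\mu_k(y)=D_f(x^{k+1},x^k)+\Delta_k. \tag{3.7}$$

Integrating (3.2), and using (2.3) and (3.7), we find that

$$V_{k+1}+D_f(x^{k+1},x^k)+\delta_{k+1}/b\le V_k+c\Delta_k^\theta. \tag{3.8}$$

We claim that $\sum_k c\Delta_k^\theta<\infty$. Only the case $c>0$ needs proof. In that case, integrating (3.3) and using (3.7) gives $a\Delta_k\le\delta_k-\delta_{k+1}$. Put $A_n=\sum_{k\le n}\delta_k$. Summation by parts shows that

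$$\sum_{k<n}(k+1)(\delta_k-\delta_{k+1})\le A_n.$$

By Hölder's inequality,

$$\sum_{k<n}\Delta_k^\theta\le a^{-\theta}A_n^\theta\Big(\sum_{k\ge1}k^{-\theta/(1-\theta)}\Big)^{1-\theta}=KA_n^\theta, \tag{3.9}$$

where the series converges because $\theta>1/2$. Summing (3.8), we get

$$A_n\le\delta_0+bV_0+bcKA_n^\theta.$$

Since $\theta<1$, the sequence $\{A_n\}$ is bounded, and (3.9) proves the claim.

It now follows from (3.8) that $\{V_k\}$ converges and that both series in (I) converge. A nonincreasing summable sequence is $o(1/k)$. The iterates are bounded by (C), and their weak accumulation points are optimal because $\delta_k\to0$.

For (II) we argue as in [7, Lemma 6]. Let $u$ and $v$ be weak accumulation points. Both belong to $Z$, so $D_f(u,x^k)-D_f(v,x^k)$ converges. Hence $\langle f'(x^k),u-v\rangle$ converges. Passing to the two subsequences gives $\langle f'(u)-f'(v),u-v\rangle=0$, and strict convexity gives $u=v$. □

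We turn to Theorem 3. The following estimate is known (cf. [15]), and we include its short proof.

**Lemma 3.** *Let $B$ be $q$-uniformly smooth, $p\ge q$ and $f=\|\cdot\|^p/p$. There is a constant $L$ such that, for every $R>0$,*

$$D_f(y+h,y)\le LR^{p-q}\|h\|^q\quad\text{whenever }\|y\|,\|h\|\le R.$$

**Proof.** The case $y=0$ is clear. Otherwise, let $u$ be the norming functional of $y$, and let $\chi(t)=t^p/p$. Then

$$D_f(y+h,y)=D_\chi(\|y+h\|,\|y\|)+\|y\|^{p-1}\big(\|y+h\|-\|y\|-\langle u,h\rangle\big).$$

On $[0,2R]$, the derivative $\chi'$ is Hölder continuous of order $q-1$ with constant $KR^{p-q}$. This bounds the first term. Since $-\langle u,h\rangle\le\|y-h\|-\|y\|$, the second term is at most $K\|y\|^{p-q}\|h\|^q$. □

We also use a standard duality theorem (see [3] and [17]). A norm is $q$-uniformly smooth if and only if its dual norm satisfies, with $Q=q^*$ and some $c>0$,

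$$\Big\|\frac{\xi+\xi'}2\Big\|^Q+c\|\xi-\xi'\|^Q\le\frac{\|\xi\|^Q+\|\xi'\|^Q}2. \tag{3.10}$$

Let $j(t)=|t|^{p-1}\operatorname{sgn}t$, applied to vectors coordinatewise. The next lemma lets us prescribe the derivative of $f$ in a direction transversal to a plane.

**Lemma 4.** *Let $1<q<2$ and $p\ge q$. Let $u_1,u_2,\dots$ be unit vectors of $(\mathbb R^2,\|\cdot\|_p)$ with positive coordinates, and put $\xi_n=j(u_n)$. Suppose that the real numbers $\zeta_n$ satisfy, for some $M>0$,*

$$\max\{|\zeta_m|,|\zeta_n|\}^{q^*}\le M\big(1-\langle\xi_m,u_n\rangle\big)\qquad(m\ne n). \tag{3.11}$$

*Then there is a strictly convex, $q$-uniformly smooth norm on $\mathbb R^2\times\mathbb R$ for which $f=\|\cdot\|^p/p$ satisfies*

$$f'(tu_n,0)=t^{p-1}(\xi_n,\zeta_n)\qquad(t>0,\ n\ge1).$$

**Proof.** Put $Q=q^*$ and $\varepsilon=(2\cdot4^QM)^{-1}$. Define $\Phi=\sup_n\Phi_n$, where

$$\Phi_n(\xi,\zeta)=\tfrac12\|\xi\|_{p^*}^Q+\tfrac12|\langle\xi,u_n\rangle|^Q+\varepsilon\,|\zeta-2\zeta_n\langle\xi,u_n\rangle|^Q.$$

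Since $0\le\langle\xi_m,u_n\rangle\le1$, the numbers $\zeta_n$ are bounded. Hence $\Phi^{1/Q}$ is a norm.

Both $\|\cdot\|_{p^*}$ and the absolute value satisfy (3.10). So, for two points with difference $(\xi,\zeta)$, the mean of the values of $\Phi_n$ exceeds its value at their midpoint by at least a fixed multiple of

$$\|\xi\|_{p^*}^Q+|\zeta-2\zeta_n\langle\xi,u_n\rangle|^Q.$$

This quantity dominates a fixed multiple of $\Phi(\xi,\zeta)$, uniformly in $n$. Taking suprema shows that $\Phi^{1/Q}$ satisfies (3.10). Its dual norm $N$ is therefore $q$-uniformly smooth.

We have $\Phi_m(\xi_m,2\zeta_m)=1$. For $n\ne m$, the inequality (3.11) gives

$$\Phi_n(\xi_m,2\zeta_m)\le\tfrac12+\tfrac12\langle\xi_m,u_n\rangle+\varepsilon4^QM\big(1-\langle\xi_m,u_n\rangle\big)=1.$$

Thus $\Phi(\xi_m,2\zeta_m)=1$. Moreover, $\Phi(\xi,\zeta)\ge|\langle\xi,u_m\rangle|^Q$, so $N(u_m,0)\le1$. Since $\langle\xi_m,u_m\rangle=1$, we conclude that $N(u_m,0)=1$ and that $(\xi_m,2\zeta_m)$ is the norming functional of $(u_m,0)$.

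Finally, set

$$\|(v,w)\|^p=\tfrac12\big(N(v,w)^p+\|v\|_p^p+|w|^p\big).$$

This norm is strictly convex, and $f'$ has the required values. Apply Lemma 3 to $N$ and to the $\ell^p$ norm of $\mathbb R^3$, and use the inequality $t-1\le(t^p-1)/p$. For $\|y\|=1$ and $\|h\|\le1$, we get

$$\|y+h\|+\|y-h\|-2\le f(y+h)+f(y-h)-2f(y)\le K\|h\|^q.$$

For $\|h\|>1$, the required bound follows from the triangle inequality. □

**Proof of Theorem 3.** Take $\gamma=1$ in case (I) and $\gamma=0$ in case (II). With $0<\alpha<\beta$ to be chosen, define

$$C=\{(s,t,w);\ s\ge1,\ t\ge1,\ w\ge-1\},$$

$$g(s,t,w)=\gamma(1+w)+\frac{(1+w)^{1+\alpha}}{s^\alpha}+\frac{(1+w)^{1+\beta}}{t^\beta}.$$

The last two terms are perspectives of convex powers, so $g$ is convex. Its minimum is $0$, attained where $w=-1$. We first construct a sequence in the plane $w=0$, and then a norm for which the method generates this sequence.

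*Step 1: the planar sequence.* For $m\in\{\alpha,\beta\}$, $\tau\in\{1,2\}$ and $s>0$, let $P^m_\tau(s)$ be the unique solution $y>s$ of

$$y^{p-1}-s^{p-1}=\tau m\,y^{-m-1}. \tag{3.12}$$

As $s\to\infty$, this equation gives $P_\tau^m(s)/s\to1$, and then

$$\frac{P^m_\tau(s)}s-1\sim\frac{\tau m}{p-1}\,s^{-p-m}.$$

Let $s_0=2$ and $s_{k+1}=\frac12\big(P^\alpha_1(s_k)+P^\alpha_2(s_k)\big)$. This sequence increases. It tends to infinity because the continuous map defining it has no fixed point. Consequently,

$$s_{k+1}^{p+\alpha}-s_k^{p+\alpha}\to\frac{3\alpha(p+\alpha)}{2(p-1)}.$$

It follows that $s_k\asymp k^{1/(p+\alpha)}$, where $\asymp$ means that the ratio stays between positive constants, and that

$$\log\frac{P^\alpha_\tau(s_k)}{s_k}\sim\frac{2\tau}{3(p+\alpha)k},\qquad\log\frac{s_{k+1}}{s_k}\sim\frac1{(p+\alpha)k}.$$

Define $t_k$ in the same way, with $\beta$ in place of $\alpha$. Put

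$$v^k=(s_k,t_k),\qquad y^k_\tau=\big(P_\tau^\alpha(s_k),P^\beta_\tau(t_k)\big),$$

so that $v^{k+1}=\frac12(y_1^k+y_2^k)$. Also put

$$h(s,t)=\log\frac st,\qquad \eta=\frac1{p+\alpha}-\frac1{p+\beta}>0.$$

The differences between the values of $h$ at $y_1^k$, $v^{k+1}$, $y_2^k$, $y_1^{k+1}$ and the value $h(v^k)$ are asymptotic to $\frac23$, $1$, $\frac43$, $\frac53$ times $\eta/k$, respectively.

Fix a large $k_0$, and list the blocks $y_1^k,v^{k+1},y_2^k$, for $k\ge k_0$, as a single sequence $a_1,a_2,\dots$. Then

$$h(a_n)\ge0,\qquad h(a_{n+1})-h(a_n)\ge\frac1{Kn},\qquad\|a_n\|_p\asymp n^{1/(p+\alpha)}. \tag{3.13}$$

*Step 2: separation of the directions.* Let $u_n=a_n/\|a_n\|_p$ and $\xi_n=j(u_n)$. The second coordinate of $u_n$ is

$$b_n=\big(1+e^{ph(a_n)}\big)^{-1/p}\asymp n^{-\eta}.$$

For $h\geq0$, the derivative of $\log(1+e^{ph})^{-1/p}$ is at most $-1/2$. Hence (3.13) gives $|\log(b_m/b_n)|\ge1/(Kn)$ for all $m\ne n$.

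The Bregman distance of $\chi(t)=t^p/p$ satisfies

$$D_\chi(s,t)\ge K^{-1}\max\{s,t\}^p\min\{1,|\log(s/t)|\}^2\qquad(s,t>0).$$

Indeed, by homogeneity it suffices to take $t=1$ and to examine $s$ near $0$, $1$ and $\infty$. Now $1-\langle\xi_m,u_n\rangle$ is the Bregman distance of $\|\cdot\|_p^p/p$ at the pair $(u_n,u_m)$, so it is at least $D_\chi(b_n,b_m)$. The same holds with $m$ and $n$ interchanged. Therefore

$$\min\{1-\langle\xi_m,u_n\rangle,\ 1-\langle\xi_n,u_m\rangle\}\ge K^{-1}n^{-2-p\eta}\qquad(m\ne n). \tag{3.14}$$

*Step 3: the norm.* Put $\psi_n=0$ if $a_n$ is one of the points $v^k$, and $\psi_n=-\tau\,\partial_wg(a_n,0)$ if $a_n=y_\tau^k$. Let $\zeta_n=\psi_n/\|a_n\|_p^{p-1}$. Since

$$\partial_wg(s,t,0)=\gamma+(1+\alpha)s^{-\alpha}+(1+\beta)t^{-\beta},$$

we have $|\zeta_n|\le Kn^{-E}$, where

$$E=\frac{p-1}{p+\alpha}\ \text{ in case (I)},\qquad E=\frac{p-1+\alpha}{p+\alpha}\ \text{ in case (II)}.$$

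In case (I), the hypothesis is equivalent to $q^*(p-1)/p>2$. Thus $q^*E>2$ for sufficiently small $\alpha$. In case (II), choose $\alpha$ so that $\alpha/(p+\alpha)=r$. Then $E=1-(1-r)/p$, and $q^*E>2$ is equivalent to $r>\rho$.

In either case, take $\beta$ so close to $\alpha$ that $q^*E\ge2+p\eta$. Then (3.14) implies (3.11). Lemma 4 provides a norm for which

$$f'(a_n,0)=(j(a_n),\psi_n)\quad\text{for all }n.$$

*Step 4: the iterates.* For $k>k_0$, the equation (3.12) and the definition of $\psi_n$ give

$$f'(y^k_\tau,0)-f'(v^k,0)=-\tau\,g'(y^k_\tau,0).$$

The point $(y_\tau^k,0)$ is interior to $C$, so this says that $(y_\tau^k,0)=T_{1/\tau}(v^k,0)$. Started at $(v^{k_0+1},0)$, the method therefore generates the points $(v^k,0)$ with $k>k_0$. They tend to infinity, and

$$\delta(v^k,0)\ge\gamma+s_k^{-\alpha},\qquad s_k^{-\alpha}\asymp k^{-\alpha/(p+\alpha)}.$$

This proves both (I) and (II). □

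## 4. COMMENTS AND APPLICATIONS

We first verify the conditions of Section 2 for powers of norms. For $f=\|\cdot\|^p/p$ we have $\langle f'(x),x\rangle=pf(x)$, and therefore

$$D_f(z,x)=f(z)+(p-1)f(x)-\langle f'(x),z\rangle. \tag{4.1}$$

Only the last term can fail to be convex in $x$.

**Proposition 1.** *Let $B$ be $q$-uniformly smooth and $p\ge q$. Then $f=\|\cdot\|^p/p$ satisfies $H(1-1/q,\ 1/q-1/p)$ at every $z\in C$.*

**Proof.** Take $W=1+(p-1)f$. Since $|\langle f'(x),z\rangle|\le\|x\|^{p-1}\|z\|$, the formula (4.1) shows that $W\asymp1+D_f(z,\cdot)$.

Let $x\ne y$ satisfy (2.2), and put $d=D_f(y,x)$. Then $W(y)+d\le KW(x)$. Thus, for a suitable constant $K_1$, the number $R=(K_1W(x))^{1/p}$ satisfies

$$\|y\|\le R,\qquad d\|z\|^q\le R^p.$$

We may assume $d>0$, since otherwise $f'(y)=f'(x)$ and the estimate below is trivial. Put $t=(d/R^{p-q})^{1/q}$, so that $\|tz\|\le R$. By (3.1) and Lemma 3,

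$$0\le D_f(y-tz,x)\le L\|z\|^qd+d-t\langle f'(y)-f'(x),z\rangle.$$

Hence

$$\langle f'(y)-f'(x),z\rangle\le(1+L\|z\|^q)\,R^{(p-q)/q}\,d^{1-1/q}. \tag{4.2}$$

By (4.1), the left side equals $W(y)-W(x)-D_f(z,y)+D_f(z,x)$. This proves (2.1). □

For these values of $\theta$ and $\kappa$, the inequality $\kappa\le\theta$ means that $q\ge2p/(p+1)$, and $(\theta-\kappa)/(1-\theta-\kappa)=\rho$. When $q=2$, we have $1/(1-2\kappa)=p/2$. Corollary 1 thus follows from Theorem 1.

**Proposition 2.** *Let $B$ be a closed subspace of $L^p$, where $2<p<\infty$. Then $f=\|\cdot\|^p/p$ satisfies $J(1/p^*)$ at every $z\in C$.*

**Proof.** Let $\chi(t)=|t|^p/p$. For all real $s$ and $t$,

$$|j(s)-j(t)-j'(t)(s-t)|\le K\,D_\chi(s,t)^{1/p^*}. \tag{4.3}$$

Indeed, both sides are homogeneous of degree $p-1$, and the case $t=0$ is clear. It suffices to consider $t=1$. Then $D_\chi(s,1)>0$ for $s\ne1$. Near $s=1$, the left side is $O(|s-1|^2)$ and the right side has order $|s-1|^{2/p^*}$. As $|s|\to\infty$, both sides have order $|s|^{p-1}$.

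For $x\in B$, the function $z\,j'(x)$ belongs to $L^{p^*}$ and so defines a functional $\ell_x\in B^*$. By (4.3) and Hölder's inequality,

$$\langle f'(y)-f'(x),z\rangle\le\langle\ell_x,y-x\rangle+K\|z\|\,D_f(y,x)^{1/p^*}.$$

Take $x=\bar y$ and integrate with respect to $\mu$. The linear term vanishes, and

$$\int D_f(y,\bar y)^{1/p^*}d\mu\le\Big(\int D_f(y,\bar y)\,d\mu\Big)^{1/p^*}=\Big(\int f\,d\mu-f(\bar y)\Big)^{1/p^*}.$$

Together with (4.1) and the convexity of $f$, this gives (2.3). □

We have $1/p^*>1/2$ when $p>2$, while $D_f(z,\cdot)$ is convex when $p=2$. On $\ell^p$, the map $f'=j$ is sequentially weakly continuous, since it is bounded on bounded sets and acts coordinatewise. Corollary 2 therefore follows from Theorem 2. Both corollaries apply to the Sobolev spaces $W^{m,p}$ with their usual norms, for the respective ranges of $p$, because these are isometric to closed subspaces of $L^p$ spaces.

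The next example shows that the lower bound on the penalty parameters in Corollary 2 is needed. It also shows that the boundedness assertion of [7, Theorem 1(II)], unlike the assertion about the values, does not extend to $\ell^p$ for arbitrary measures.

**Proposition 3.** *Let $1<p<\infty$, $p\ne2$, $B=C=\ell^p$ and $f=\|\cdot\|^p/p$. There are a Lipschitz convex function $g$ which attains its minimum, and measures $\lambda_k$, each uniform on three points of $(0,1]$, for which a sequence generated by (1.2) satisfies $\|x^k\|\to\infty$.*

**Proof.** Write $B=\mathbb R^3\oplus_p\ell^p$, and let $e_0,e_1,\dots$ be the unit vectors of the second summand. Let $w_1,w_2,w_3$ be the cyclic permutations of $\varepsilon\operatorname{sgn}(p-2)\,(2,-1,-1)$, where $\varepsilon>0$. Their sum is zero, whereas

$$\langle j(w_i),(1,1,1)\rangle=\varepsilon^{p-1}|2^{p-1}-2|>0. \tag{4.4}$$

For $k\ge0$ and $i=1,2,3$, put $n=3k+i$ and

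$$x^k=\Big(0,\ 4\sum_{l<k}e_l+2e_k\Big),\qquad y_n=\Big(w_i,\ 4\sum_{l\le k}e_l+i\,e_{k+1}\Big).$$

Then $x^{k+1}$ is the mean of $y_{3k+1},y_{3k+2},y_{3k+3}$, and $\|x^k\|\to\infty$. Define

$$\phi_n=f'(y_n)-f'(x^k)=\big(j(w_i),\ (4^{p-1}-2^{p-1})e_k+i^{p-1}e_{k+1}\big).$$

If $m>n$, the $e_k$ coordinate of $y_m-y_n$ is zero, and its $e_{k+1}$ coordinate is at least $1$. Hence $\langle\phi_n,y_m-y_n\rangle\ge1-K\varepsilon^p$. Fix $\varepsilon$ so that this bound is at least $1/2$.

The norms $\|\phi_n\|$ are bounded, and $|\langle\phi_n,y_m\rangle|\le\Gamma$ for some $\Gamma$ and all $m,n$. By (4.4), the point $z=(t(1,1,1),0)$ satisfies $\langle\phi_n,z-y_n\rangle\ge1/2$ for all $n$ when $t$ is large. Put $\omega_n=(4\Gamma+1)^{-n}$ and

$$g(x)=\sup_n\ \omega_n\max\{0,\ \tfrac12-\langle\phi_n,x-y_n\rangle\}.$$

This function is nonnegative, convex and Lipschitz, and $g(z)=0$.

At $x=y_m$, the terms with $n<m$ vanish, the term with $n=m$ equals $\omega_m/2$, and the terms with $n>m$ are at most $\omega_m/2$. Thus $-\omega_m\phi_m\in\partial g(y_m)$. This means that $y_m=T_{\omega_m}(x^k)$ for $m=3k+1,3k+2,3k+3$. It remains to take $\lambda_k$ uniform on the three corresponding numbers $\omega_m$. □

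Theorem 3 also limits possible extensions of the two general conditions.

For $\theta<1/2$, the restriction $\kappa\le\theta$ in Theorem 1 cannot be relaxed. Since $W\geq1$, it suffices to consider $\theta<\kappa<1-\theta$. Take $q=1/(1-\theta)$ and define $p$ by $1/p=1/q-\kappa$. Then Proposition 1 and Theorem 3(I) give a counterexample.

Likewise, Theorem 2 is false for every $\theta<1/2$. Take $p=q=1/(1-\theta)$. Then (4.2) does not involve $R$ and holds for all $x$ and $y$. Integrating it as in Proposition 2 gives $J(\theta)$, while the iterates in Theorem 3(II) are unbounded.

Some questions are left open here. We do not know whether Theorem 2 holds at $\theta=1/2$, or whether the logarithm in Corollary 1 is needed. Also, the norms in Theorem 3 are specially constructed. They do not determine the exact rate in $L^p$ for $1<p<2$, nor whether the iterates remain bounded in those spaces when the penalty parameters stay away from zero.
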